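# The Maximum Explainable Radius: Universal Consistency and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Model Class Reliance (ℓ-MCR) measures feature importance inside the largest ball on which linear models remain accurate. Tohidian et al. (2026) state that the plug-in estimate of this ball's radius converges in probability under bounded squared loss. We show that their statement needs an additional condition, and we give a modified estimator that converges almost surely for every distribution, simultaneously at all centers and loss thresholds.

We then determine the minimax sample complexity up to absolute constants. Suppose that the ball has probability at least $p$ and that a fourth-moment condition holds with constant $\kappa$. For relative tolerance $\gamma$ in the threshold and failure probability $\delta$, put $m=\kappa(d/\gamma+\log(1/\delta)/\gamma^2)$. In the worst case over convex classes of linear models on $\mathbb R^d$, the complexity is $\Theta(m/p)$ from one dataset and $\Theta(m\log(1/p))$ when neighborhoods can be sampled directly.

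## 1 INTRODUCTION

A local explanation is useful only if we know how far it extends. A feature may drive the outcome for one group of patients and be irrelevant for a nearby group, so an importance score should come with a region of validity.

Tohidian et al. (2026) choose this region by growing a ball around a point until no linear model has expected loss at most $\varepsilon$. They call the stopping point the *maximum explainable radius*. Their main result (their Theorem 2) states that the empirical stopping point converges in probability to the true one. It assumes that all models have uniformly bounded squared loss and that $k\to\infty$ samples are available from every ball.

This leaves several gaps. Bounded loss excludes both Gaussian noise and the full class of linear models. A real dataset contains few points in small balls. The theorem gives no error bound for the radius. Finally, its conclusion can fail when the best local risk equals $\varepsilon$ on an interval of radii.

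In this work we close these gaps. Our contributions are as follows:

- We give an estimator that is strongly consistent with no assumption on the distribution (Theorem 1). It uses one dataset and also covers hinge and logistic loss.
- We prove finite-sample guarantees for both sampling models, under a moment condition weaker than bounded loss (Theorem 3). The leading term does not depend on the dimension.
- We prove lower bounds that match in every parameter, even when the loss is bounded (Theorem 4).
- We give a bounded example on which the original estimator is inconsistent (Proposition 5).

## 2 RELATED WORKS

**Rashomon Sets.** Fisher et al. (2019) introduced Model Class Reliance as the range of a feature's importance over all accurate models, following Breiman (2001). Tohidian et al. (2026) localized it and defined the radius studied here. Theirs is the only earlier guarantee for this radius that we know of.

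**Regions of Validity.** Dhurandhar et al. (2024) search for the largest cube on which a given explanation is faithful at every point. Havasi et al. (2024) search for a large box on most of which it is faithful. Both hold the explanation fixed. In our problem the model is refitted at every radius. The resulting risk need not be monotone, so root finding by noisy bisection (e.g., Yu et al., 2025) need not locate its first crossing of $\varepsilon$.

**Estimating a Minimal Risk.** Kong and Valiant (2018) estimate the risk of the best linear predictor for a single distribution. Our single-ball analysis adapts localization and truncation arguments from least squares (Bartlett et al., 2005; Mendelson, 2015; see also Oliveira and Resende, 2023). To treat all radii at once we use chaining with truncated links, as in Ossiander (1987). We chain along the path of best local models, using a population analogue of the recursive residual identity of Brown et al. (1975). Theorem 1 follows the principle that semicontinuity permits one-sided inference (Donoho, 1988; Dembo and Peres, 1994).

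**Adaptive Sampling.** Our algorithm finds its radii by nested sampling (Skilling, 2006). It avoids a union bound by repeating only the tests that raise an alarm, an idea from noisy computation and bandits (Feige et al., 1994; Assadi and Wang, 2020). Our lower bounds use a sequential change of measure (Kaufmann et al., 2016) and codes of large dual distance, as in property testing (Ben-Sasson et al., 2005).

## 3 BACKGROUND

Let $Z=(X,Y)$ have law $P$ on $\mathbb R^d\times\mathbb R$, and let $c$ lie in the support of $X$. Fix an $\ell_q$ norm, $1\le q\le\infty$, and write
$$D=\|X-c\|,\qquad B_r=\{D\le r\},\qquad \mu(r)=P(B_r),\qquad P_r=P(\cdot\mid B_r),$$
with $\mu(\infty)=1$. We write $Pg$ for the expectation of $g$ under $P$, and $\|h\|_r^2=P_rh^2$.

Let $\mathcal F$ be a nonempty set of affine functions. Unless stated otherwise, the loss is $\ell_f(Z)=(Y-f(X))^2$. The best local risk is
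$$L(r)=\inf_{f\in\mathcal F}P_r\ell_f .$$

**Definition 1** (Maximum Explainable Radius; Tohidian et al., 2026). For $\varepsilon>0$,
$$r_c^*(\varepsilon)=\inf\{r>0: L(r)>\varepsilon\},\qquad \inf\varnothing=\infty .$$

Equivalently, $r_c^*(\varepsilon)$ is the supremum of the radii $r$ such that $L\le\varepsilon$ on $(0,r]$. It is nondecreasing and right-continuous in $\varepsilon$. The plug-in estimator $\hat r^*_{c,k}$ of Tohidian et al. replaces each $L(r)$ by the minimal empirical risk on $k$ draws from $P_r$.

We consider two ways of obtaining data.

- **One dataset.** We observe $n$ independent draws from $P$.
- **Local sampling.** Before each draw we choose a ball centered at $c$, and we observe a draw from $P$ conditioned on that ball. The cost is the expected total number of draws.

The chosen ball may be open, closed, or the whole space. When $D$ is bounded and has no atoms, local sampling is exactly the access used by Tohidian et al.

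## 4 ESTIMATING THE EXPLAINABLE RADIUS

Section 4.1 defines the estimator, and Section 4.2 states its consistency. Section 4.3 gives the sample complexity. Section 4.4 presents the algorithm for local sampling. All proofs are in Section 7.

### 4.1 Defining the Estimator

We make three changes to the plug-in rule: we clip the loss, raise the threshold slightly, and ignore balls that contain too few points.

**Definition 2** (Clipped Empirical Radius). Given $Z_1,\dots,Z_n$, let $N_r=\#\{i:D_i\le r\}$ and
$$\hat L_M(r)=\inf_{f\in\mathcal F}\frac1{N_r}\sum_{i:D_i\le r}\big(\ell_f(Z_i)\wedge M\big),$$
with $\hat L_M(r)=0$ if $N_r=0$. Set
$$\hat r_c(M,\theta,N)=\inf\{r>0: N_r\ge N,\ \hat L_M(r)>\theta\}.$$

### 4.2 Consistency

**Theorem 1.** *Consider squared loss with any nonempty set $\mathcal F$ of affine functions, or hinge or logistic loss with $Y\in\{\pm1\}$ and all affine functions. For every distribution $P$, with probability one,*
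$$\hat r_c\big(n^{1/8},\ \varepsilon+n^{-1/8},\ n^{7/8}\big)\longrightarrow r_c^*(\varepsilon)\quad\text{in }[0,\infty]$$
*simultaneously for all $c$ in the support of $X$ and all $\varepsilon>0$.*

The response may have infinite variance, the design may be singular, and $L$ may jump or stay flat at level $\varepsilon$.

### 4.3 Sample Complexity

From now on, fix $c$ and $\varepsilon$, use squared loss, and let $\mathcal F$ be convex. Let $\mathcal F_r$ be the closure of $\mathcal F$ in $L^2(P_r)$. When $P_rY^2<\infty$, let $f_r$ be the projection of $Y$ onto $\mathcal F_r$, and put
$$\xi_r=Y-f_r(X),\qquad \lambda_r=\max\{\varepsilon,L(r)\}.$$

**Assumption 1.** *There is $\kappa\ge1$ such that, for every $r>0$, we have $P_rY^2<\infty$ and*

*(i) $P_r\xi_r^4\le\kappa\lambda_r^2$;*

*(ii) $P_r\xi_r^2h^2\le\kappa\lambda_r\|h\|_r^2$ for every affine $h$;*

*(iii) $P_r[h^4\mathbf 1\{h^2>\kappa\lambda_r\}]\le\kappa\|h\|_r^4$ for every $h\in\mathcal F_r-f_r$.*

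The assumption covers two main cases.

- **Bounded loss.** Suppose that all losses are at most $B\ge\varepsilon$, as in Tohidian et al. Then $\xi_r^2\le B$, and $h^2\le4B$ in (iii). Hence $\kappa=4B/\varepsilon$ works.
- **Bounded kurtosis.** Suppose that $P_rg^4\le\kappa(P_rg^2)^2$ for $g=\xi_r$ and for every affine $g$. Then the assumption holds by Cauchy–Schwarz. This case allows the full linear class and heavy-tailed noise.

Since $r_c^*$ can jump as a function of $\varepsilon$, we measure accuracy through the threshold.

**Definition 3** (Accuracy). Let $\mathcal P(\mathcal F,\kappa,p)$ be the set of distributions that satisfy Assumption 1 and $\mu(r_c^*(\varepsilon))\ge p$. A procedure is *$(\gamma,\delta)$-accurate* if, under each of these distributions, its output satisfies
$$r_c^*(\varepsilon)\le\hat r\le r_c^*\big((1+\gamma)\varepsilon\big)\tag{1}$$
with probability at least $1-\delta$. The procedure may depend on $\mathcal F,c,\varepsilon,\kappa,p,\gamma,\delta$.

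Under (1), no explainable radius is lost, and every ball of radius below $\hat r$ has best risk at most $(1+\gamma)\varepsilon$. The interval in (1) shrinks to $r_c^*(\varepsilon)$ as $\gamma\to0$.

The next lemma shows that the movement of the best local model is controlled by one increasing function of the radius. This is why searching over all radii adds no dimension factor.

**Lemma 2.** *Let $S(r)=\mu(r)L(r)$. Under Assumption 1, for $0<s\le t$,*
$$\mu(s)\,\|f_t-f_s\|_s^2\le S(t)-S(s).$$

For $0<\gamma\le1$ and $0<\delta\le1/8$, define
$$m(\gamma,\delta)=\kappa\left(\frac d\gamma+\frac{\log(1/\delta)}{\gamma^2}\right).$$

**Theorem 3.** *There are absolute constants $C,C_1,C_2$ such that the following hold for every convex $\mathcal F$, every $\kappa\ge1$ and every $0<p\le1$.*

*(a) With one dataset of size $n\ge Cm(\gamma,\delta)/p$, the estimator $\hat r_c\big(C_1\kappa\varepsilon/\gamma,\ (1+\gamma/2)\varepsilon,\ np/2\big)$ is $(\gamma,\delta)$-accurate.*

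*(b) With local sampling, Algorithm 1 is $(\gamma,\delta)$-accurate and uses at most $Cm(\gamma,\delta)\log(e/p)$ draws in expectation.*

**Theorem 4.** *Let $\kappa\ge64$ and $p\le1/128$. There is an absolute constant $C$ such that the following hold for every $d\ge1$.*

*(a) For some convex $\mathcal F$, every $(\gamma,\delta)$-accurate procedure needs at least $m(\gamma,\delta)/(Cp)$ draws from one dataset. With local sampling, its worst-case expected cost is at least $m(\gamma,\delta)\log(1/p)/C$. Both bounds persist if accuracy is required only when all losses are at most $\kappa\varepsilon$.*

*(b) For every convex $\mathcal F$ containing $0$, including the full linear class, the same two bounds hold over $\mathcal P(\mathcal F,\kappa,p)$ with $\kappa\log(1/\delta)/\gamma^2$ in place of $m(\gamma,\delta)$.*

### 4.4 Search by Local Sampling

Algorithm 1 first divides the radii into blocks, across each of which the probability of the ball roughly doubles. It then tests the blocks from the inside out. A block that raises an alarm is tested again, with more data and a lower threshold.

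The parameters are
$$k=\lceil\log(4/\delta)\rceil,\qquad J=\lceil3\log(e/p)\rceil,\qquad T=\lceil\log_{64}(8J)\rceil,$$
$$\gamma_i=2^{-i}\gamma,\quad \delta_i=64^{-i}\delta,\quad a_i=(1+\gamma_i)\varepsilon,\quad M_i=C_1\kappa\varepsilon/\gamma_i,\quad n_i=\lceil C_2m(\gamma_i,\delta_i)\rceil .$$

**Algorithm 1** Radius search by local sampling

1. Set $R_0=\infty$. For $j=1,\dots,J$:
   - Let $Q^j=P(\cdot\mid D<R_{j-1})$, and let $R_j$ be the median of $D$ over $2k+1$ draws from $Q^j$.
   - Define the block $I_j=\{r>0:R_j\le r<R_{j-1}\}$. If $R_j=0$, create no further blocks.
2. Visit the blocks in decreasing order of $j$. In block $j$, for rounds $i=1,\dots,T$:
   - Draw from $Q^j$ until $n_i$ draws satisfy $D\le R_j$. Let $\tau$ be the number of draws made.
   - Compute $\hat L_{M_i}$ on $2\tau$ fresh draws from $Q^j$. *Flag* each $r\in I_j$ with $\hat L_{M_i}(r)>(a_{i-1}+a_i)/2$.
   - If nothing is flagged, move to the next block. Otherwise, if $i=T$, **return** the infimum of the radii flagged in this round.
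3. **Return** $\infty$.

## 5 EXAMPLE AND DISCUSSION

### 5.1 Illustrative Example

Let $X$ be uniform on $[-3,3]$, and take $c=0$ and $\varepsilon=1/2$. Given $X$, let $Y$ be symmetric, with $Y^2\sim\mathrm{Bernoulli}(1/2)$ if $|X|\le2$ and $Y^2=1$ otherwise.

**Proposition 5.** *In this example, for any set $\mathcal F$ of affine functions containing $0$, we have $r_c^*(\varepsilon)=2$ and*
$$\liminf_{k\to\infty}\Pr(\hat r^*_{c,k}\le1)\ge1/2 .$$

If the coefficients in $\mathcal F$ are bounded, then so is the loss. Theorem 2 of Tohidian et al. therefore does not hold at every threshold. Their Lemma 7 excludes exceptional thresholds, but their theorem does not carry this restriction. Theorem 1 above needs no such exclusion.

### 5.2 Discussion

Suppose that the loss is bounded by $B$. Put $k=np$, and let $k$ be large enough for Theorem 3(a) to apply with $\gamma=1$. The theorem then places the estimate between $r_c^*(\varepsilon)$ and $r_c^*(\varepsilon+\eta)$, where
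$$\eta=O\!\left(\sqrt{\frac{B\varepsilon\log(1/\delta)}k}+\frac{Bd}k\right).$$
If $r_c^*$ is Lipschitz to the right of $\varepsilon$, the error in the radius is $O(\eta)$.

For comparison, the risk deviation stated in Lemma 3 of Tohidian et al. has order $B\sqrt{(d\log^2k+\log(1/\delta))/k}$. Our bound removes the logarithms of $k$ and moves the dimension into a $1/k$ term. It also replaces $B$ by $\sqrt{B\varepsilon}$ in the leading term.

Theorem 4 explains why Theorem 1 has no rate: the required sample size diverges as $p\to0$ or $\kappa\to\infty$.

## 6 LIMITATIONS AND CONCLUSION

The maximum explainable radius can be estimated consistently for every distribution. Under a fourth-moment condition, its minimax sample complexity is determined up to constants in both sampling models. Local sampling reduces the cost of small neighborhoods from $1/p$ to $\log(1/p)$.

The finite-sample procedures need bounds on $\kappa$ and $p$, and we analyze them only for squared loss. Clipping is inactive when the loss is bounded, but otherwise it makes the fitting problem nonconvex. The term $\kappa d/\gamma$ is proved necessary for a worst-case convex class. For the full linear class, our bounds match when $\gamma d\le\log(1/\delta)$. Finally, our results concern the radius, and we do not analyze the reliance interval computed inside the selected ball.

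## 7 PROOF OF THEOREMS

### 7.1 Proof of Theorem 1

We first show that clipping loses nothing in the limit. We then control the clipped risks uniformly over all sufficiently populated balls. Write $L_M(r)=\inf_{f\in\mathcal F}P_r(\ell_f\wedge M)$.

**Lemma 6.** *In the settings of Theorem 1, $L_M(r)\uparrow L(r)$ as $M\to\infty$, for every $r>0$.*

*Proof.* The increasing limit $L_\infty$ is at most $L(r)$, so we may assume that it is finite. Choose $g_k\in\mathcal F$ with $P_r(\ell_{g_k}\wedge k)\le L_\infty+1/k$.

*Squared loss.* Since $X$ is bounded on $B_r$, the affine functions form a finite-dimensional subspace of $L^2(P_r)$. In this subspace, norm convergence implies almost sure convergence.

Suppose that $\|g_k\|_r\to\infty$ along a subsequence. Along a further subsequence, $g_k/\|g_k\|_r$ has a nonzero limit. Then $\ell_{g_k}\wedge k\to\infty$ with positive probability, which contradicts Fatou's lemma.

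Hence a subsequence of $(g_k)$ converges to some $g$, and Fatou's lemma gives $P_r\ell_g\le L_\infty$. It follows that $Y\in L^2(P_r)$, so $P_r\ell_{g_k}\to P_r\ell_g$ along the subsequence. Thus $L(r)\le L_\infty$.

*Hinge and logistic loss.* The risk has the form $\int\phi(w^\top z)\,d\nu(z)$, where $\nu$ is the law of $Y(1,X)$ under $P_r$. The function $\phi$ is continuous and nonincreasing, with $\phi(-\infty)=\infty$ and $\phi(\infty)=0$. Write $L(\nu)$ and $L_M(\nu)$ for the infimal risk and the infimal clipped risk. We prove the claim for all finite measures $\nu$ of bounded support, by induction on the dimension of the span of the support. Dimension zero is trivial.

Take near-minimizers $w_k$ as above, lying in this span. If they are bounded, Fatou's lemma gives the claim. Otherwise, along a subsequence, $|w_k|\to\infty$ and $w_k/|w_k|\to u$. Fatou's lemma then forces $u^\top z\ge0$ almost everywhere.

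Let $\nu'$ be the restriction of $\nu$ to $\{u^\top z=0\}$. Its support has a smaller span. By dominated convergence, the $\nu$-risk of $w+tu$ tends to the $\nu'$-risk of $w$ as $t\to\infty$. Therefore
$$L(\nu)\le L(\nu')=\lim_ML_M(\nu')\le\lim_ML_M(\nu).\qquad\square$$

Now consider the sets $\{(x,y):\|x-c\|\le r,\ \ell_f(x,y)>t\}$, indexed by $c$, $r$, $t\in\mathbb R$ and all affine $f$. This family is definable in the real exponential field, which is o-minimal (Wilkie, 1996). Every definable family in an o-minimal structure has finite VC dimension (Laskowski, 1992).

By the inequality of Vapnik and Chervonenkis (1971) and Borel–Cantelli, the following holds almost surely. For all large $n$, the empirical and true probabilities of all these sets differ by at most $\Delta_n=O(\sqrt{\log n/n})$. We work on this event.

Let $M=n^{1/8}$. Taking $t<0$ gives $|N_r/n-\mu(r)|\le\Delta_n$. Integrating over $t\in[0,M]$ shows that the empirical and true means of $(\ell_f\wedge M)\mathbf 1_{B_r}$ differ by at most $M\Delta_n$. For large $n$, every ball with $N_r\ge n^{7/8}$ therefore satisfies
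$$|\hat L_M(r)-L_M(r)|\le\frac{2M\Delta_n}{N_r/n}\le2n^{1/4}\Delta_n\le n^{-1/8}.\tag{2}$$

Fix any $c$ and $\varepsilon$. If $r<r_c^*(\varepsilon)$, then $L_M(r)\le\varepsilon$. By (2), the estimator is thus eventually at least $r_c^*(\varepsilon)$.

Conversely, suppose that $L(r)>\varepsilon$. Since $\mu(r)>0$, eventually $N_r\ge n^{7/8}$. By Lemma 6, eventually $L_M(r)>\varepsilon+2n^{-1/8}$. By (2), the estimator is then at most $r$. Taking the infimum over such $r$ completes the proof. $\square$

### 7.2 Proof of Lemma 2

Projection onto a closed convex set gives
$$P_s\xi_sh\le0\qquad\text{for all }h\in\mathcal F_s-f_s.\tag{3}$$
The restriction of $f_t$ to $B_s$ lies in $\mathcal F_s$. Taking $h=f_t-f_s$ in (3) gives $P_s\xi_t^2\ge L(s)+\|h\|_s^2$. Multiply by $\mu(s)$ and use $\mu(s)P_s\xi_t^2\le\mu(t)P_t\xi_t^2=S(t)$. $\square$

### 7.3 Proof of Theorem 3

The two inequalities in (1) need different arguments. To avoid stopping early, we must control all radii at once, but only along the path of best models. Lemma 7 does this with no dependence on $d$. To avoid stopping late, we must control all models, but only at one radius. Lemma 8 does this and produces the term $d/\gamma$. We then apply both lemmas to each sampling model.

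Below, $C$ denotes absolute constants that do not depend on $C_1$ or $C_2$. We choose $C_1$ large, and then $C_2$ large in terms of $C_1$.

**Standard tools.** Let $Q_n$ be the empirical measure of $n$ draws from $Q$. Consider a separable class of functions with $|g|\le b$ and $Qg^2\le\sigma^2$, and put $W=\sup_g|(Q_n-Q)g|$. Talagrand's inequality (Bousquet, 2002) gives, with probability at least $1-e^{-x}$,
$$W\le2\,\mathbb EW+C\big(\sigma\sqrt{x/n}+bx/n\big).\tag{4}$$

We also use symmetrization and contraction (Ledoux and Talagrand, 1991). Symmetrization bounds $\mathbb EW$ by twice the expected supremum of the absolute Rademacher average. Contraction says that applying a $K$-Lipschitz map that vanishes at zero to each summand multiplies this supremum by at most $2K$ in expectation.

For a fixed function $G$, put $W(G)=\sup_r|(Q_n-Q)G\mathbf 1_{B_r}|$. Symmetrizing, sorting the sample by $D$, and applying Doob's $L^2$ inequality gives $\mathbb EW(G)\le4\sqrt{QG^2/n}$. Now take at most $2^k$ functions with $|G|\le b$ and $QG^2\le\sigma^2$. Combining (4) with a union bound and integrating the tail gives
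$$\mathbb E\max_GW(G)\le C\big(\sigma\sqrt{(k+1)/n}+b(k+1)/n\big).\tag{5}$$

Finally, Assumption 1(iii) implies
$$P_rh^4\le\kappa(\lambda_r+\|h\|_r^2)\|h\|_r^2\qquad\text{for }h\in\mathcal F_r-f_r.\tag{6}$$

**Setting for Lemmas 7 and 8.** Let $Q=P(\cdot\mid D<R)$ with $0<R\le\infty$. For $u>0$, let $I=\{r\in(0,R):Q(B_r)\ge u\}$. Suppose that
$$\varepsilon\le a\le2\varepsilon,\qquad M=C_1\kappa\varepsilon/\gamma,\qquad nu\ge C_2m(\gamma,\delta),$$
and compute $\hat L_M$ from $n$ draws from $Q$. For $r<R$ we have $Q(\cdot\mid B_r)=P_r$. Lemma 2 therefore remains valid with $\mu(r)=Q(B_r)$, and we use this normalization in both proofs.

**Lemma 7.** *With probability at least $1-\delta$, every $r\in I$ with $L(r)\le a$ satisfies $\hat L_M(r)\le a+\gamma\varepsilon/2$.*

*Proof.* Put $\theta=a+\gamma\varepsilon/2$ and $A=\{r\in I:L(r)\le a\}$. There is a countable subset of $A$ such that each point of $A$ belongs to it or is a limit of its points from the right. Since $\hat L_M$ is a right-continuous step function, it suffices to treat this subset. By continuity of probability, we may then assume that $A$ is finite.

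*Step 1: discretizing the path.* Fix an integer $l\ge0$. Put $v=2^lu$ and $A_l=\{r\in A:v\le\mu(r)<2v\}$, and suppose that $A_l$ is nonempty. On $A_l$, the function $S$ takes values in $[0,4\varepsilon v)$.

At level $k$, divide this interval into $2^k$ equal half-open cells. Let $\pi_k(r)$ be the largest $s\in A_l$ such that $S(s)$ lies in the same cell as $S(r)$. Then $r\le\pi_k(r)\le\pi_{k-1}(r)$, and $\pi_0$ is constant.

Let $K=\lceil\log_2(16/\gamma)\rceil$, and define
$$g_s=\xi_s^2\wedge M,\qquad F_r=(g_{\pi_K(r)}-\theta)\mathbf 1_{B_r}.$$
Each $f_s$ is almost surely a limit on $B_s$ of members of $\mathcal F$. Hence $Q_nF_r\le0$ implies $\hat L_M(r)\le\theta$. Moreover,
$$QF_r\le S(\pi_K(r))-\theta\mu(r)\le S(r)+\frac{\gamma\varepsilon v}4-\theta\mu(r)\le-\frac{\gamma\varepsilon v}4 .$$
It remains to show that $W_l=\max_{r\in A_l}|(Q_n-Q)F_r|$ is at most $\gamma\varepsilon v/4$.

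*Step 2: bounding the links.* Let $G_0=(g_{\pi_0}-\theta)\mathbf 1_{B_{\pi_0}}$. Then $|G_0|\le M$, and $QG_0^2\le C\kappa\varepsilon^2v$ by Assumption 1(i). Each $F_r$ obeys the same two bounds.

By telescoping, $F_r$ equals $\mathbf 1_{B_r}$ times the sum of $G_0$ and one link from each level $k=1,\dots,K$. The link at level $k$ is
$$G=(g_s-g_t)\mathbf 1_{B_s},\qquad s=\pi_k(r),\quad t=\pi_{k-1}(r).$$
There are at most $2^k$ links at this level. For $h=f_t-f_s$, Lemma 2 gives $\|h\|_s^2\le8\varepsilon2^{-k}$. Since $|G|\le|h^2-2\xi_sh|$ and $\lambda_s\le2\varepsilon$, Assumption 1(ii) and (6) yield
$$QG^2\le C\kappa\varepsilon^2v\,2^{-k}.$$

We also have $|G|\le2\sqrt M|h|$. Put $H_k=\sqrt M\,2^{-k/6}$, and split $G=G'+G''$ with $G'=G\mathbf 1\{|h|\le H_k\}$. Then $|G'|\le2M2^{-k/6}$.

For $C_1\ge64$ we have $H_k^2\ge M2^{-K}\ge\kappa\lambda_s$. Assumption 1(iii) therefore gives
$$Q|G''|\le2v\cdot2\sqrt M\,H_k^{-3}\,\kappa\|h\|_s^4\le C\,2^{-3k/2}\kappa\varepsilon^2v/M .$$

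*Step 3: summing the levels.* Apply (5) to $G_0$ and to the functions $G'$ at each level. For the functions $G''$, sum the bound $\mathbb EW(G'')\le2Q|G''|$ over all links. Every resulting series in $k$ converges, so
$$\mathbb EW_l\le C\left(\varepsilon\sqrt{\frac{\kappa v}n}+\frac Mn+\frac{\kappa\varepsilon^2v}M\right).$$

Apply (4) with $x=\log(1/\delta)+l+1$, and note that $\kappa x/(\gamma^2nv)\le2/C_2$. With probability at least $1-\delta e^{-l-1}$,
$$\frac{W_l}{\gamma\varepsilon v}\le C\left(\frac1{\sqrt{C_2}}+\frac{C_1}{C_2}+\frac1{C_1}\right)\le\frac14 .$$
A union bound over $l$ finishes the proof. $\square$

**Lemma 8.** *Fix $r\in I$ with $L(r)>a$. With probability at least $1-\delta$, we have $N_r\ge nu/2$ and $\hat L_M(r)>a-\gamma\varepsilon/2$.*

*Proof.* Chernoff's bound gives $\Pr(N_r<nu/2)\le e^{-nu/8}\le\delta/4$. Condition on $N_r=N\ge nu/2$. The points in $B_r$ are then independent draws from $P_r$. Let $\hat P$ be their empirical measure, and abbreviate $\|h\|_r$ to $\|h\|$.

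*Step 1: normalizing and truncating.* Put
$$\xi=\frac{\xi_r}{\sqrt{L(r)}},\qquad \mathcal H=\frac{\mathcal F_r-f_r}{\sqrt{L(r)}},\qquad b^2=\frac{C_1\kappa}{8\gamma}.$$
Then $P_r\xi^2=1$, and Assumption 1 and (6) hold for $\xi$ and $\mathcal H$ with $1$ in place of $\lambda_r$.

Let $\chi=\mathbf 1\{|\xi|\le b\}$, and let $\bar h$ be $h$ clipped to $[-b,b]$. Since $L(r)>a$ and $M\ge4ab^2$, the model $f=f_r+\sqrt{L(r)}\,h$ satisfies
$$\ell_f\wedge M\ge a\big[(\xi-h)^2\wedge4b^2\big]\ge a\,\chi(\xi-\bar h)^2 .$$
As $a\le2\varepsilon$, it suffices to prove that
$$\inf_{h\in\mathcal H}\hat P\chi(\xi-\bar h)^2>1-\gamma/4.\tag{7}$$

*Step 2: population bounds.* Let $\alpha=1/100$ and $\psi_h=\chi\,(h^2\wedge136\kappa)$. Take $C_1$ large enough that $\sqrt\kappa/b\le\alpha\sqrt\gamma/5$. In particular $b^2\ge136\kappa$, so $\chi\bar h^2\ge\psi_h$.

For $h\in\mathcal H$ with $\|h\|\le4$, Assumption 1(ii) and (6) give
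$$P_r\psi_h\ge\|h\|^2-\frac{P_r\xi^2h^2}{b^2}-\frac{P_rh^4}{136\kappa}\ge\frac34\|h\|^2.\tag{8}$$
For the same $h$, (3) and Cauchy–Schwarz give
$$P_r\chi\xi\bar h\le P_r\xi h+\frac{P_r(\xi^2|h|+|\xi|h^2)}b\le\frac{\sqrt\kappa}b\big(\|h\|+\|h\|^2\big)\le\alpha\sqrt\gamma\,\|h\|.\tag{9}$$

*Step 3: empirical bounds.* We have $1-\kappa/b^2\le P_r\chi\xi^2\le1$. By (4), applied to this one function,
$$|\hat P\chi\xi^2-1|\le\alpha\gamma\tag{10}$$
with probability at least $1-\delta/4$.

Next consider the functions $\psi_h$ and $\chi\xi\bar h$ for affine $h$ with $\|h\|\le t$. They are bounded by $b^2$, and their second moments are at most $C\kappa t^2$.

Expand $h$ in an orthonormal basis of the affine functions in $L^2(P_r)$. By Cauchy–Schwarz, the expected Rademacher suprema of $h$ and of $\xi h$ are at most $t\sqrt{(d+1)/N}$ and $t\sqrt{\kappa(d+1)/N}$, respectively. The second bound uses Assumption 1(ii).

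At each sample point, $\psi_h$ is a $C\sqrt\kappa$-Lipschitz function of $h$, and $\chi\xi\bar h$ is a $1$-Lipschitz function of $\xi h$. Both maps vanish at zero. By symmetrization, contraction and (4), with probability at least $1-e^{-x}$ all these functions have deviation at most
$$C\big(t\sqrt{\kappa(d+x)/N}+b^2x/N\big).$$

Use this bound with $t_j=2^j\sqrt\gamma$ and $x_j=\log(1/\delta)+j+3$, for all $j\ge0$ such that $t_j\le8$. For these $j$ we have $\gamma j\le C$. Since $N\ge C_2m(\gamma,\delta)/2$, the bound is at most
$$C\big(C_2^{-1/2}+C_1/C_2\big)\sqrt\gamma\,t_j\le\alpha\sqrt\gamma\,t_j/2 .$$
The failure probabilities sum to less than $\delta/4$. For each $h$ with $\|h\|\le4$, choose the least $j$ with $t_j\ge\|h\|$. This gives
$$\max\big\{|(\hat P-P_r)\psi_h|,\ |(\hat P-P_r)\chi\xi\bar h|\big\}\le\alpha\sqrt\gamma\,\big(\|h\|+\sqrt\gamma\big).\tag{11}$$

*Step 4: conclusion.* If $h\in\mathcal H$ and $\|h\|\le4$, then (8)–(11) give
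$$\hat P\chi(\xi-\bar h)^2\ge1-4\alpha\gamma-5\alpha\sqrt\gamma\,\|h\|+\tfrac34\|h\|^2\ge1-\big(4\alpha+\tfrac{25}3\alpha^2\big)\gamma .$$
If $\|h\|>4$, then $h'=4h/\|h\|$ lies in $\mathcal H$ by convexity, and
$$\chi(\xi-\bar h)^2\ge\tfrac12\chi\bar h^2-\chi\xi^2\ge\tfrac12\psi_{h'}-\chi\xi^2 .$$
By (8), (10) and (11), the right side has empirical mean at least $11/2-2>1$. This proves (7). $\square$

**Proof of Theorem 3(a).** Let $r_0=\inf\{r\ge0:\mu(r)\ge p/4\}$. Then $P(D<r_0)\le p/4\le\mu(r_0)$. By Chernoff's bound, except with probability $e^{-np/12}\le\delta/3$, every $r$ with $N_r\ge np/2$ satisfies $r\ge r_0$.

Apply Lemma 7 with $R=\infty$, $u=p/4$, $a=\varepsilon$ and failure probability $\delta/3$. It follows that $\Pr(\hat r<r_c^*(\varepsilon))\le2\delta/3$.

Now let $L(r)>(1+\gamma)\varepsilon$. Then $r\ge r_c^*(\varepsilon)$, so $\mu(r)\ge p$. Lemma 8 with $u=p$ and $a=(1+\gamma)\varepsilon$ gives $\Pr(\hat r>r)\le\delta/3$. Taking a nonincreasing sequence of such radii that tends to their infimum gives
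$$\Pr\big(\hat r>r_c^*((1+\gamma)\varepsilon)\big)\le\delta/3 .$$
If there is no such radius, the upper inequality in (1) is trivial. $\square$

**Proof of Theorem 3(b).** Write $m=m(\gamma,\delta)$ and $u_j=Q^j(D\le R_j)$.

*The blocks.* Generate the distances in step 1 by applying quantile functions to independent uniform variables. Let $U_j$ be the median of the uniforms used for block $j$. The $U_j$ are independent $\mathrm{Beta}(k+1,k+1)$ variables, and
$$Q^j(D<R_j)\le U_j\le u_j .$$
Since $k\ge3$,
$$\mathbb EU_j^{-2}=\frac{2(2k+1)}{k-1}\le7,\qquad \mathbb EU_j^k=\prod_{i=0}^{k-1}\frac{k+1+i}{2k+2+i}\le(2/3)^k.$$

If step 1 ends early, the blocks cover all positive radii. Otherwise $P(D<R_J)\le\prod_jU_j$, and Markov's inequality gives
$$\Pr\Big(\prod_jU_j\ge p\Big)\le\big((2/3)^J/p\big)^k\le e^{-k}\le\delta/4 .$$
So, except with probability $\delta/4$, the blocks cover every $r>0$ with $\mu(r)\ge p$.

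*One round.* Condition on everything before round $i$ of block $j$. The round uses $3n_i/u_j$ draws in expectation. Chernoff's bound gives $\Pr(2\tau u_j<n_i)\le e^{-n_i/6}\le\delta_i$.

The threshold of the round equals both $a_i+\gamma_i\varepsilon/2$ and $a_{i-1}-\gamma_i\varepsilon/2$. Applying Lemmas 7 and 8 conditionally on $\tau$ gives two facts.

- **(F1)** With probability at least $1-2\delta_i$, no radius with $L(r)\le a_i$ is flagged.
- **(F2)** Each fixed $r\in I_j$ with $L(r)>a_{i-1}$ is flagged with probability at least $1-2\delta_i$.

*Accuracy.* An output below $r_c^*(\varepsilon)$ requires (F1) to fail in round $T$ of some block. This has probability at most $2J\delta_T\le\delta/4$.

Next fix $r$ with $L(r)>a_0$, so that $\mu(r)\ge p$. Suppose that $r$ lies in a block. Then the output exceeds $r$ only if some round in that block fails to flag $r$. By (F2),
$$\Pr(\hat r>r)\le\delta/4+2\sum_{i\ge1}\delta_i\le\delta/2 .$$
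Passing to the infimum over $r$, as in part (a), proves (1).

*Cost.* Condition on step 1, and note that $n_i\le C8^im$. For block $j$, let $i_j$ be the least $i\in\{1,\dots,T\}$ with $\sup_{I_j}L>a_i$. Put $i_j=T$ if there is no such $i$.

By (F1), a round $i\le i_j$ is reached with probability at most $64^{1-i}$. These rounds therefore cost at most $Cm/u_j$ in expectation.

By (F2), once round $i_j+1$ is reached, the algorithm returns from block $j$ with probability at least $1/2$. The algorithm returns only once. The probabilities of reaching round $i_j+1$ therefore sum, over all $j$, to at most $2$. Whenever this round is reached, the remaining rounds of the block have expected cost at most $C8^Tm/u_j\le C\sqrt J\,m/u_j$.

The conditional expected cost of step 2 is thus at most
$$Cm\Big(\sum_jU_j^{-1}+\sqrt J\max_jU_j^{-1}\Big).$$
We have $\mathbb EU_j^{-1}\le\sqrt7$ and $\mathbb E\max_jU_j^{-1}\le\sqrt{7J}$, so this has expectation at most $CmJ$. Step 1 uses at most $(2k+1)J\le CmJ$ draws. $\square$

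### 7.4 Proof of Theorem 4

We divide the space into shells of geometrically increasing probability. We then show that an accurate procedure must draw many points from a constant fraction of the shells, including the innermost one. One family of distributions yields the confidence term, and a second yields the dimension term. We may assume that the procedure has finite expected cost on all these distributions.

Take $c=0$, $J=\lfloor\log_{128}(1/p)\rfloor\ge1$, and $\rho_j=1+j/J$ for $0\le j\le J$. Let $D$ be uniform within the *core* $[0,1]$ and within each *shell* $(\rho_{j-1},\rho_j]$, with $\mu(\rho_j)=128^{j-J}$. Then $\mu(1)\ge p$ and $\mu(\rho_1)\le128^2p$.

Every distribution below has $L\le\varepsilon$ on the core, so $\mu(r_c^*(\varepsilon))\ge p$. Let $V_j$ be the number of draws that land in shell $j$.

**The confidence term.** Let $\mathcal F$ be any convex class containing $0$. Set $X=\pm De_1$ and $Y=\pm\sqrt{\kappa\varepsilon}\,\zeta$, with independent fair signs. Under $P^0$, the variable $\zeta$ is $\mathrm{Bernoulli}(1/\kappa)$ independently of $D$. Under $P^j$, its parameter is raised to $(1+2\gamma)/\kappa$ in shell $j$ only.

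In each case $f_r=0$ and $\xi_r^2\le\kappa\varepsilon$, which gives Assumption 1(i) and (ii). On $B_r$ we have $D^2\le12P_rD^2$. Every affine $h$ therefore satisfies $h^2\le13\|h\|_r^2$ there, which gives (iii).

Under $P^0$ we have $L\equiv\varepsilon$, so (1) requires $\hat r=\infty$. Under $P^j$,
$$L(\rho_j)=\big(1+\tfrac{127}{64}\gamma\big)\varepsilon>(1+\gamma)\varepsilon,$$
so (1) requires $\hat r\le2$.

For any queried ball, the two laws differ only in the distribution of $Y$ given that $D$ lies in shell $j$. Let $\mathrm{kl}$ denote the Bernoulli relative entropy. The chain rule for the stopped sequence of observations, followed by data processing, gives
$$\mathbb E_0V_j\cdot\mathrm{kl}\Big(\frac1\kappa,\frac{1+2\gamma}\kappa\Big)\ge\mathrm{kl}(1-\delta,\delta)\ge\frac12\log\frac1\delta .$$
Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the divergence on the left is at most $8\gamma^2/\kappa$. Hence
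$$\mathbb E_0V_j\ge\frac{\kappa\log(1/\delta)}{16\gamma^2}\qquad\text{for all }1\le j\le J.\tag{12}$$

For local sampling, sum (12) over $j$. For one dataset, combine (12) with $\mathbb E_0V_1\le128^2pn$. This proves part (b).

**The dimension term.** If $d$ is bounded by an absolute constant, part (a) follows from (12) with $\mathcal F=\{0\}$. So let $k=d-1$ be large, and put $t=\lfloor k/200\rfloor$.

*The model class.* The Gilbert–Varshamov bound provides a binary linear code of length $k$, minimum distance greater than $t$, and codimension at most $k/16$ (MacWilliams and Sloane, 1977). Let $\mathcal C\subseteq\{\pm1\}^k$ be its dual, written with signs. Then $|\mathcal C|\le e^{k/16}$, and any $t$ coordinates of a uniform element of $\mathcal C$ are independent fair signs.

Put $\mathcal K=\mathrm{conv}(\mathcal C\cup\{0\})$ and $A^2=\kappa\varepsilon/4$, and let
$$\mathcal F=\Big\{x\mapsto A\sum_{i=1}^kw_ix_{i+1}:\ w\in\mathcal K\Big\}.$$
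These models vanish on the first coordinate axis. For this class, the distributions used for (12) therefore have all losses at most $\kappa\varepsilon$.

Call $v\in\{\pm1\}^k$ *far* if $\langle v,w\rangle\le k/2$ for all $w\in\mathcal K$. By Cauchy–Schwarz, a far vector satisfies $\|v-w\|_2^2\ge k/4$ for all $w\in\mathcal K$. By Hoeffding's inequality, a uniform $v$ is far with probability at least $1-e^{k/16}e^{-k/8}\ge3/4$.

*The distributions.* Assign a vector $v^j\in\{\pm1\}^k$ to each odd shell $j$. Put
$$\beta=64\gamma/\kappa\le\gamma,\qquad\sigma^2=(1-\gamma/2)\varepsilon .$$
A draw in an odd shell $j$ is *marked* with probability $\beta$. For a marked draw, choose $i$ uniformly from $\{1,\dots,k\}$, and set
$$X=se_1+e_{i+1},\qquad Y=Av^j_i,$$
where $s>0$ is chosen so that $\|X\|=D$. For all other draws, set $X=De_1$ and $Y=\sigma$.

All losses, and all squared differences between models, are at most $4A^2=\kappa\varepsilon$. Hence Assumption 1 holds. On the core, $L=\sigma^2<\varepsilon$.

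Suppose that every $v^j$ lies in $\mathcal C$. Given $r>1$, let $j$ be the last odd shell with $\rho_{j-1}<r$, and use the model $w=v^j$. It has zero loss on the marked points of shell $j$. The marked points of earlier shells have $P_r$-probability at most $\beta/128$. Therefore
$$L(r)\le\sigma^2+4A^2\beta/128=\varepsilon,$$
and (1) requires $\hat r=\infty$.

If instead some $v^j$ is far, then
$$L(\rho_j)\ge(1-\beta)\sigma^2+\frac{127}{128}\cdot\frac{\beta A^2}4\ge\Big(1-\frac{3\gamma}2\Big)\varepsilon+3\gamma\varepsilon>(1+\gamma)\varepsilon,$$
and (1) requires $\hat r\le2$.

*Indistinguishability.* Under $\Pr_0$, draw all the $v^j$ independently and uniformly from $\mathcal C$. Under $\Pr_j$, draw the single vector $v^j$ uniformly from $\{\pm1\}^k$ instead. Let $V_j'$ count the marked draws in shell $j$.

A sequence of observations with $V_j'\le t$ reveals at most $t$ coordinates of $v^j$. It therefore has the same likelihood under $\Pr_0$ and $\Pr_j$. It follows that
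$$\Pr\nolimits_0(V_j'\le t)\le\Pr\nolimits_0(\hat r\ne\infty)+\Pr\nolimits_j(\hat r=\infty)\le\delta+\big(\delta+\tfrac14\big)\le\tfrac12 .$$

Each draw in shell $j$ is marked with probability $\beta$, independently of the past. Hence $\mathbb E_0V_j'=\beta\,\mathbb E_0V_j$, and
$$\mathbb E_0V_j\ge\frac t{2\beta}\ge\frac{\kappa d}{C\gamma}\qquad\text{for all odd }j\le J.\tag{13}$$

For local sampling, sum (13) over the odd shells. Some distribution in the mixture $\Pr_0$ has at least this expected cost. For one dataset, use $\mathbb E_0V_1\le128^2pn$ as before.

Both (12) and (13) apply to the class $\mathcal F$ constructed here, and the larger of their right sides is at least $m(\gamma,\delta)/C$. This proves part (a). $\square$

### 7.5 Proof of Proposition 5

Since $\mathbb E[Y\mid X]=0$, we have $L(r)=P_rY^2$. This equals $1/2$ for $r\le2$ and exceeds $1/2$ for $r>2$. Hence $r_c^*(\varepsilon)=2$.

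Consider the $k$ draws from $P_1$. Let $\mathbf Y$ be their response vector, and let $\Pi$ be the orthogonal projection onto the span of the constant vector and the covariate vector. The minimal empirical risk over $\mathcal F$ is at least
$$\big(\|\mathbf Y\|_2^2-\|\Pi\mathbf Y\|_2^2\big)/k .$$

Under $P_1$, the responses are centered, have variance $1/2$, and are independent of the covariates. Thus $\mathbb E\|\Pi\mathbf Y\|_2^2\le1$, and $\Pr(\|\Pi\mathbf Y\|_2^2\ge k^{1/4})\to0$. The central limit theorem gives $\Pr(\|\mathbf Y\|_2^2>k/2+k^{1/4})\to1/2$.

With probability at least $1/2-o(1)$, the minimal empirical risk at radius $1$ therefore exceeds $\varepsilon$. On this event $\hat r^*_{c,k}\le1$, however the samples at different radii are coupled. $\square$
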